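# Spot-checking sequential quantum trials at the Gaussian limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum source with memory can be certified by testing a random subset of its outputs and using the rest. The estimation-factor method of Zhang, Seshadri and Knill does this without independence assumptions. At error bound $\epsilon$, its certificate is guaranteed to lie within about $\sqrt{2\ln(1/\epsilon)}$ standard deviations of the certified quantity on average. Here we give an explicit bound that is valid for the same sources at every finite number of trials and lowers this coefficient to a Gaussian quantile. For the sum of unobserved outcomes, it is the upper $\epsilon$-quantile. For the sum of their conditional expectations, it is the upper $\epsilon(1+\sqrt{1-\omega})/2$-quantile, where $\omega$ is the checking probability. We prove that neither margin can be reduced. At 99% confidence and small $\omega$, a given precision asymptotically requires 41% fewer checks.

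---

Testing a quantum state usually destroys it. Protocols that consume states from an untrusted source therefore check some trials at random and draw conclusions about the others. The statistical allowance subtracted from the observed performance determines how many states must be sacrificed, so its exact size matters.

When all states are prepared before the checks are chosen, one can use the Serfling inequality [2] or exact sampling distributions [3]. For sequential trials, Ref. [4] assumes independence. Zhang, Seshadri and Knill [1] removed that assumption with estimation factors, and they expected that no protocol could have a significantly smaller expected gap. Navarro and Zambrano [5] later treated many observables using Freedman's inequality. These two methods, like related bounds for drifting means [6,7], rest on exponential supermartingales, and their guarantees have a coefficient of at least $\sqrt{2\ln(1/\epsilon)}$.

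For a fixed mean, more is known. Following the target-recalculating bets of Ref. [8], Martinez-Taboada and Ramdas [9,10] obtained finite-sample intervals with the Gaussian limiting width. Their validity theorems concern a constant conditional mean or a fixed population. In spot-checking, the quantity to be certified is random and hidden, and the source can steer it in response to earlier checks.

In this work, we determine the optimal coefficients for sequential spot-checking and attain them with a recursion on two numbers. We build on the idea in Ref. [10] of evaluating a Gaussian tail at a variance budget spent on observed squares, which has roots in martingale normal approximation [11]. There, the approximation error is added to the error probability, so efficiency requires many more than $\epsilon^{-2}$ samples. Our supermartingale needs no such term, and our remainder depends only logarithmically on $\epsilon$. We also borrow the two-piece normal tail and the variance-switching strategy from the theory of variance uncertainty [12], terminal randomization from Ref. [13], and the exponential tail of Huber's density [14].

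*Setting and main result.* We use the model of Ref. [1]. Trial $i\le n$ has a value $X_i\ge0$, which is observed only if $Y_i=0$. Given the past $\mathit{Past}_i$, the bit $Y_i$ is independent of $X_i$ and equals $0$ with probability $\omega\in(0,1)$. Nothing else is assumed for validity. With $\Theta_i=\mathbb E(X_i|\mathit{Past}_i)$, the two targets are
$$S_n=\sum_{i\le n}Y_i\Theta_i,\qquad S'_n=\sum_{i\le n}Y_iX_i .$$
A lower bound is *valid* if, for every source, it exceeds its target with probability at most $\epsilon\in(0,1/2)$.

Performance is measured on sources with $\Theta_i=\theta$ and $\mathrm{Var}(X_i|\mathit{Past}_i)\le\sigma^2$, where $\sigma>0$. Write
$$q=1-\omega,\qquad N=n\omega,\qquad s=\sigma\sqrt{nq/\omega}.$$
Given an estimate $\theta_e$ of $\theta$, the tightness theorem of Ref. [1] (Thm. H.2) bounds the expected gap between target and bound by
$$\sqrt{2\ln(1/\epsilon)}\,\Big(1+\frac{(\theta-\theta_e)^2}{2\sigma^2}\Big)s+O(1). \tag{1}$$

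We call such sources *regular* if the $X_i^2$ are also uniformly integrable over $i$ and $n$. This is automatic for bounded outcomes and for any fixed i.i.d. law of finite variance. Let $\bar\Phi$ be the standard normal tail, and define
$$c_r=\bar\Phi^{-1}\big(\epsilon(1+r)/2\big),\qquad 0\le r\le1 .$$
Then $c_1<c_{\sqrt q}<c_0<\sqrt{2\ln(1/\epsilon)}$. Take $r=1$ for $S'_n$ and $r=\sqrt q$ for $S_n$. We construct a valid bound whose expected gap on regular sources has coefficient arbitrarily close to $c_r$, with no estimate of $\theta$ required. For bounded outcomes, the expected gap is at most
$$c_r\,s+O\big(\omega^{-1}\ln N\,\ln(N/\epsilon)\big). \tag{2}$$
This holds uniformly as $\omega\to0$ and for $\epsilon\ge e^{-\sqrt N}$. Dividing by $nq$ shows that a constant expected number of checks still suffices for a fixed precision per unchecked trial.

*Constructing the bound.* Fix $K\ge2$ and $r\in(0,1]$, and let
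$$h(y)=\begin{cases}e^{-y^2/(2r^2)},&y\le0,\\ e^{-y^2/2},&0\le y\le K,\\ e^{K^2/2-Ky},&y\ge K,\end{cases}\qquad G(y)=\int_y^\infty h,\qquad H(y)=\min\Big(1,\frac{G(y)}{G(-K)}\Big).$$
The verifier keeps a running estimate $A_i$ and a scale $\tau_i$. Set $A_0=0$ and choose $\tau_0>\tau_*>0$ in advance. Before trial $i$, choose any prediction $\hat\theta_i\ge0$ from the data seen so far, and put
$$b_i=\frac{\omega\tau_{i-1}}{3K},\qquad m_i=\min(\hat\theta_i,b_i),\qquad a_i=\frac{\min(X_i-m_i,\,b_i)}{\omega\tau_{i-1}} .$$
With $\chi(a)=q(a-K^2|a|^3/2)$, the update is
$$(A_i,\tau_i)=\begin{cases}\big(A_{i-1}+m_i,\ \tau_{i-1}\big),&Y_i=1,\\[2pt] \big(A_{i-1}+\tau_{i-1}\chi(a_i),\ \tau_{i-1}/(1+qa_i^2/2)\big),&Y_i=0,\ \tau_{i-1}>\tau_*,\\[2pt] \big(A_{i-1}+\tau_{i-1}[\chi(a_i)-Kqa_i^2],\ \tau_{i-1}\big),&Y_i=0,\ \tau_{i-1}\le\tau_* .\end{cases} \tag{3}$$
At the end, draw an independent $\xi$ with $\mathbb P(\xi>y)=H(y)$ and report
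$$L=A_n+\tau_n\xi-z\tau_0,\qquad H(z)=\epsilon. \tag{4}$$
To avoid randomization, fix $\gamma\in[0,K]$ and instead report
$$L_\gamma=A_n-\gamma\tau_n-z_\gamma\tau_0,\qquad H(z_\gamma)=\epsilon H(-\gamma). \tag{5}$$

Both bounds are valid (App. B). The proof follows the hidden variable $y_k=(S_k-A_k+z\tau_0)/\tau_k$. Near $y_k$, the function $H$ behaves like an exponential whose power $\beta$ depends on $y_k$ and can be negative. An estimation factor of that power would charge about $\beta qa^2/2$ for a check. The verifier does not know $\beta$, but shrinking the scale multiplies $y_k$ by $1+qa^2/2$, which pays the required charge for every value of $y_k$ at once.

*Optimality.* Let $C_n=\sum_iY_i$, and let $\bar S$ be $C_n$ times the mean of the checked values. A sequence of bounds has *margin* $c$ on a source if the bounds are at least $\bar S-cs$ with probability tending to one. Apps. D and E determine the infimum of the margins of all valid bounds:

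| Sources on which the margin is required | Target | Optimal margin | Value at $\epsilon=0.01$, $\omega=0.1$ |
|---|---|---|---|
| i.i.d. | $S'_n$ | $c_1$ | 2.326 |
| i.i.d. | $S_n$ | $c_{\sqrt{1-\omega}}$ | 2.336 |
| all regular sources | either | $c_0$ | 2.576 |

The corresponding coefficient in Eq. (1) is 3.035. The nonrandomized bounds (5) approach all three optima. For $S'_n$, the converse covers the probability of every nonnegative gap size.

Estimation factors give identical bounds for the two targets [1], but the optimal margins differ. A source can emit either a superposition or a randomly chosen eigenstate of the test observable whose label it remembers. The verifier sees the same statistics, but the error in estimating $S_n$ has different variances. The source can switch between the two options undetected.

*Application example.* Ref. [1] certifies Bell-state extractability at CHSH value $2.7$, with $\omega=0.1$ and $\epsilon=0.01$. For i.i.d. trials with these parameters and target $S_n$, App. F gives the following nonasymptotic upper bounds on the expected gap, in units of $s$.

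| $n$ | $10^5$ | $10^6$ | $10^7$ |
|---|---|---|---|
| $L$ | 2.75 | 2.54 | 2.43 |
| $L_0$ | 3.03 | 2.79 | 2.67 |

The required number of trials scales as the square of the coefficient, and $(2.336/3.035)^2\approx0.59$. For comparison, applying the randomized Markov inequality [13] to estimation factors gives the leading coefficient $\sqrt{2\ln(1/\epsilon)-2}\approx2.69$. Our guarantee for $L$ is below this value at $n=10^6$, though not at $n=10^5$.

*Discussion.* Our validity theorem has the same hypotheses as the basic method of Ref. [1] and also permits early stopping. Our tightness theorem adds uniform integrability, which Eq. (1) does not need. Its remainder is also larger, so estimation factors can remain preferable when checks are few. For $S_n$, our converse concerns margins and does not exclude gains from an allowance that fluctuates on the scale $s$. All converses refer to the model of Ref. [1], without further physical constraints such as Tsirelson's bound.

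*Conclusion.* Against a source with arbitrary memory, the unobserved sum can be certified with exactly the Gaussian margin on i.i.d. data. Certifying conditional expectations costs the factor $2/(1+\sqrt{1-\omega})$ in error probability. It remains open whether the logarithms in Eq. (2) are necessary, and what the best expected gap is without uniform integrability.

# Appendix

## A. Notation and preliminaries

We write $x_\pm=\max(\pm x,0)$, and $\phi$ and $\Phi$ for the standard normal density and distribution function. Let $S^U_k=\sum_{i\le k}Y_iU_i$, where $U=\Theta$ or $U=X$. We set $H(\infty)=0$.

The pasts increase with $i$ and contain all earlier observations. For $U=X$ they also contain the earlier unobserved values. As in Ref. [1], they may contain further variables that the verifier never sees. A bound is a function of the observed record and of independent randomness.

A bound that is valid for $S_n$ is also valid for $S'_n$. Indeed, adding $X_i$ to $\mathit{Past}_i$ gives another allowed source, which has the same observed record and satisfies $\Theta_i=X_i$.

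## B. Validity of the confidence bounds

Define $g_\beta(t)=(e^{-\beta t}-1)/\beta$, with $g_0(t)=-t$. This function is decreasing for every real $\beta$ and convex for $\beta\ge0$. The first lemma extends the inequality for the extremal estimation factors of Ref. [1] to powers of either sign.

**Lemma B.1.** *Let $|\beta|\le K$ and $|a|\le1/(3K)$, and put $f(a)=-a+\beta a^2/2+K^2a_-^3/2$. Then*
$$\text{(i)}\ \ \omega g_\beta(qf(a))+qg_\beta(\omega a)\le0,\qquad\text{(ii)}\ \ g_\beta(f(a))\le a .$$

*Proof.* By continuity, assume $\beta\ne0$. For $|x|\le1/3$, let $p(x)=\omega/(e^{-\omega x}-q)$. Since $e^{-\omega x}-q\ge\omega(1-x)$, we have $0<p(x)\le1/(1-x)$. Also $p'=p(\omega+qp)$, so $p$ is increasing and convex, with $p(0)=p'(0)=1$. Hence
$$1+x\le p(x)\le1+x+\tfrac32x^2 .$$
Set $x=-\beta a$ and
$$t^\circ=\frac1\beta\ln\frac{\omega}{1-qe^{\omega x}}=-qa\int_0^1p(wx)\,dw .$$
The first expression gives $\omega g_\beta(t^\circ)+qg_\beta(\omega a)=0$. The integral lies in $[1+x/2,\ 1+x/2+x^2/2]$, so $t^\circ\le qf(a)$. This proves (i). Dividing (i) by $\omega$ and letting $\omega\to0$ proves (ii). ∎

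Let $\psi=-h'/h$. Thus $\psi(y)=y/r^2$ for $y\le0$, and $\psi(y)=\min(y,K)$ for $y\ge0$.

**Lemma B.2.** *Suppose that $\beta\le K$, $\lambda>0$, and $\psi(y+w)\le\beta+\lambda w_+$ for all real $w$. Then, for all $t\le1/K$,*
$$G(y+t)-G(y)\le h(y)\,g_\beta\big(t-\lambda t_+^3/4\big).$$

*Proof.* For $w\le0$, the hypothesis gives $h(y+w)\le h(y)e^{-\beta w}$. Integrating over $[t,0]$ settles the case $t\le0$.

For $0\le w\le1/K$, put $\pi(w)=w-\lambda w^3/4$. Using $1-x\le e^{-x}$ and $\beta w\le1$,
$$e^{-\beta\pi(w)}\pi'(w)\le e^{-\beta w+\lambda w^2(\beta w-3)/4}\le e^{-\beta w-\lambda w^2/2}\le\frac{h(y+w)}{h(y)} .$$
Integrating over $[0,t]$ settles the case $t\ge0$. ∎

**Theorem B.3 (Validity).** *Let $r\le1$ if $U=X$, and let $r\le\sqrt q$ if $U=\Theta$. For every source and every real $z$, the process*
$$W_k=H\big((S_k^U-A_k+z\tau_0)/\tau_k\big)$$
*is a supermartingale. Consequently, for every stopping time $J\le n$ and every $\gamma\in[0,K]$,*
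$$\mathbb P\big(A_J+\tau_J\xi-z\tau_0>S^U_J\big)\le H(z), \tag{6}$$
$$\mathbb P\big(A_k-\gamma\tau_k-z\tau_0>S^U_k\ \text{for some }k\big)\le H(z)/H(-\gamma). \tag{7}$$

The recursion does not involve $z$, so Eq. (6) holds at all confidence levels. In particular, $\mathbb E(L-S^U_n)_+\le\tau_0\mathbb E(\xi-z)_+$, so the expected gap is not reduced by rare, very large overestimates.

*Proof.* Condition on $\mathit{Past}_i$ and write $a=a_i$. Since $X_i\ge0$ and $m_i\le b_i$, we have $|a|\le1/(3K)$. Let $y$ and $y'$ be the arguments of $H$ in $W_{i-1}$ and $W_i$. The cases $y\le-K$ and $y=\infty$ are trivial. Otherwise, it suffices to show $\mathbb E\,G(y')\le G(y)$. Put
$$\bar y=\min(y,K),\qquad \tilde a=a-\omega^2a_+^3/4,$$
and let $f$ be as in Lemma B.1 with $\beta=\bar y$. Note that $|\bar y|\le K$ and $|\tilde a|\le|a|$.

*Checked trial.* We first show that
$$y'-y\ge\bar y\,qa^2/2-(1+qa^2/2)\chi(a). \tag{8}$$
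If $\tau_{i-1}>\tau_*$, this follows from $y'=(1+qa^2/2)(y-\chi(a))$. Otherwise $y'=y-\chi(a)+Kqa^2$, and the left side of (8) exceeds the right side by $qa^2(2K-\bar y+\chi(a))/2\ge0$.

The right side of (8) is at least
$$t:=q\big(-a+\bar ya^2/2+K^2|a|^3/2-qa^3/2\big).$$
We claim that
$$t\le1/K,\qquad t-t_+^3/(4q)\ge qf(\tilde a). \tag{9}$$
For $a\ge0$, we have $t\le qa(-1+\frac16+\frac1{18})\le0$. Since $|f'|\le4/3$ on $[0,a]$,
$$f(\tilde a)\le f(a)+a^3/3\le f(a)+(K^2-q)a^3/2=t/q .$$
For $a<0$, we have $\tilde a=a$ and $t=qf(a)+q^2|a|^3/2$. Moreover,
$$0\le t\le q|a|\big(1+\tfrac16+\tfrac1{18}+\tfrac1{72}\big)\le\tfrac54q|a| .$$
Thus $t\le1/K$ and $t^3/(4q)\le q^2|a|^3/2$. This proves (9).

We now choose two powers. If $U=X$ or $y\ge0$, let $\beta_0=\beta_1=\bar y$. If $U=\Theta$ and $y<0$, let $\beta_0=y/q$ and $\beta_1=0$. In both cases,
$$\psi(y+w)\le\beta_0+w_+/q,\qquad\psi(y+w)\le\beta_1+w_+ .$$
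These inequalities follow from $\psi(x)\le\min(x,K)$, together with $\psi(x)\le x/q$ when $r^2\le q$. Lemma B.2 and Eq. (9) now give, for a checked trial,
$$G(y')-G(y)\le h(y)\,g_{\beta_0}(qf(\tilde a)).$$

*Unchecked trial.* If $U=X$, then $y'\ge y+\omega a$, and Lemma B.2 gives
$$G(y')-G(y)\le h(y)\,g_{\beta_1}(\omega\tilde a).$$
If $U=\Theta$, then $y'\ge y+\omega\mathbb Ea$. Here $\beta_1\ge0$ and $\tilde a$ is concave in $a$, so $a\mapsto g_{\beta_1}(\omega\tilde a)$ is convex. Lemma B.2 and Jensen's inequality give
$$G(y')-G(y)\le h(y)\,\mathbb E\,g_{\beta_1}(\omega\tilde a).$$

*Averaging.* Since $a$ is conditionally independent of $Y_i$,
$$\mathbb E\,G(y')-G(y)\le h(y)\,\mathbb E\big[\omega g_{\beta_0}(qf(\tilde a))+qg_{\beta_1}(\omega\tilde a)\big].$$
For the first choice of powers, the bracket is nonpositive by Lemma B.1(i). For the second, it equals $\omega q[g_y(f(\tilde a))-\tilde a]$, which is nonpositive by Lemma B.1(ii). Hence $W$ is a supermartingale.

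The probability in (6) equals $\mathbb EW_J\le W_0=H(z)$. The event in (7) implies $\max_kW_k\ge H(-\gamma)$, so (7) follows from Ville's maximal inequality. ∎

## C. Finite-data performance

Define
$$D_i=\frac{X_i-m_i}\omega,\qquad\hat S=\sum_i\big[Y_im_i+(1-Y_i)qD_i\big],\qquad V=q\sum_i(1-Y_i)D_i^2 .$$
For any source with finite means, $\mathbb E\hat S=\mathbb ES_n^U$. Also $\mathbb E\xi\ge0$, because $h(y)\ge h(-y)$ for $y\ge0$. Therefore
$$\begin{aligned}\mathbb E(S^U_n-L)&\le z\tau_0+\mathbb E(\hat S-A_n),\\ \mathbb E(S^U_n-L_\gamma)&=z_\gamma\tau_0+\gamma\,\mathbb E\tau_n+\mathbb E(\hat S-A_n).\end{aligned} \tag{10}$$

**Proposition C.1.** *Let $v=\tau_0^2-\tau_*^2$ and $\tau_-=72\tau_*/73$. On every record,*
$$0\le\hat S-A_n\le\frac{3Kq}{\tau_-}\sum_i(1-Y_i)D_i^2\min\Big(1,\frac{3K|D_i|}{\tau_-}\Big)+\frac K{\tau_-}(V-v)_+ . \tag{11}$$
*If $|X_i-m_i|\le u\le\omega\tau_-/(3K)$ for all $i$, then*
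$$\hat S-A_n\le\frac{73}{72}\,\frac{K^2u}\omega\ln\frac{\tau_0}{\tau_-}+\frac{7K}{6\tau_-}(V-v)_+ . \tag{12}$$

These bounds also apply to sources whose means drift.

*Proof.* Since $qa_i^2/2\le1/72$, we always have $\tau_i\ge\tau_-$. Call a check *late* if $\tau_{i-1}\le\tau_*$. Every other check lowers $\tau^2$ by at most $q\tau_{i-1}^2a_i^2\le qD_i^2$. Hence the late checks contribute at most $(V-v)_+$ to $V$.

Unchecked trials do not contribute to $\hat S-A_n$. For a check, write $\tau=\tau_{i-1}$ and $x=D_i/\tau$. It contributes $\tau(qx-\chi(a_i))\ge0$, plus $Kq\tau a_i^2\le KqD_i^2/\tau_-$ if it is late. For $x\le1/(3K)$, the first contribution equals $q\tau K^2|x|^3/2$. For larger $x$, it is at most $q\tau x\le3Kq\tau x^2$. This gives (11).

Under the additional hypothesis, $a_i=x$ always. A late check then contributes at most $\frac76KqD_i^2/\tau_-$ in total. Any other check contributes
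$$K^2|D_i|\,\frac{qa_i^2}2\le\frac{K^2u}\omega\cdot\frac{73}{72}\ln\frac{\tau_{i-1}}{\tau_i},$$
where we used $w\le(1+w)\ln(1+w)$. Summing proves (12). ∎

## D. Asymptotic tightness

**Lemma D.1.** *If $0<\kappa\le1$ and $e^{-K^2/2}\le\epsilon\kappa$, then $z=z_K\le c_r+\kappa$ and $z_0\le c_0+\kappa$.*

*Proof.* The definition of $h$ gives, for $y\ge0$,
$$\frac{G(y)}{\sqrt{2\pi}}\le\bar\Phi(y)+\frac{\phi(K)}K,\qquad\frac{G(0)}{\sqrt{2\pi}}\ge\frac12,\qquad\frac{G(-K)}{\sqrt{2\pi}}\ge\frac{1+r}2\,\Phi(K).$$
Also $\bar\Phi(K)\le\phi(K)/K\le\epsilon\kappa/5$. The normal hazard rate exceeds $0.79$ on $[0,\infty)$, so for $c\ge0$,
$$\bar\Phi(c+\kappa)\le e^{-0.79\kappa}\bar\Phi(c)\le(1-\kappa/2)\bar\Phi(c).$$
Thus $H(c_r+\kappa)\le\epsilon(1-\kappa/2+2\kappa/5)/(1-\kappa/10)=\epsilon$. In the same way, $G(c_0+\kappa)/G(0)\le\epsilon$. ∎

For a parameter $\delta>0$, we now use
$$\tau_*^2=\delta s^2,\qquad\tau_0^2=(1+2\delta)s^2,\qquad\hat\theta_i=\frac{\sum_{j<i}(1-Y_j)X_j}{1+(i-1)\omega}.$$

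**Theorem D.2 (Tightness).** *Let $r=1$ for $U=X$ and $r=\sqrt q$ for $U=\Theta$. Consider regular sources with $N\to\infty$, where $\omega\le\omega_{\max}<1$ may depend on $n$. For every $\eta>0$, there are $K$ and $\delta$, depending only on $\epsilon$ and $\eta$, for which (a) and (b) hold.*

*(a) For large $N$,*
$$\mathbb E(S_n^U-L)\le(c_r+\eta)s,\qquad\mathbb E(S_n^U-L_0)\le(c_0+\eta)s .$$
*Moreover, $L_0$ has margin $c_0+\eta$.*

*(b) If all conditional variances equal $\sigma^2$, then $\mathbb E(S_n^U-L_K)\le(c_r+\eta)s$ for large $N$, and $L_K$ has margin $c_r+\eta$.*

*(c) If $X_i\le u$, cap $\hat\theta_i$ at $u$, and instead take $K=\sqrt{2\ln(N/\epsilon)}$ and $\delta=N^{-1/2}\ln N$. There are $C$ and $N_0$, depending only on $u,\sigma,\omega_{\max}$, such that for $N\ge N_0$ and $\epsilon\ge e^{-\sqrt N}$,*
$$\mathbb E(S_n^U-L)\le c_rs+C\omega^{-1}\ln N\,\ln(N/\epsilon).$$
*The same holds for $L_0$ with $c_0$ in place of $c_r$.*

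*Proof.* Note that $\omega s=\sigma\sqrt{qN}$ has order $\sqrt N$.

*Prediction error.* With $k=(i-1)\omega$, the martingale $\sum_{j<i}[(1-Y_j)X_j-\omega\theta]$ has variance at most $k(\sigma^2+\theta^2)$. Hence $\mathbb E(\hat\theta_i-\theta)^2\le(\sigma^2+\theta^2)/(1+k)$. In all parts, $\omega\tau_-/K\to\infty$. Thus eventually $b_i\ge\theta$, and capping the prediction only reduces its error. It follows that
$$\mathcal E:=\omega\sum_i\mathbb E(m_i-\theta)^2\le(\sigma^2+\theta^2)\big(1+\ln(1+N)\big).$$

Put $e_i=X_i-m_i$, $Z_i=(1-Y_i)e_i^2$ and $R=\sum_i[Z_i-\mathbb E(Z_i|\mathit{Past}_i)]$. Then
$$V\le s^2+\frac q{\omega^2}\Big(R+\omega\sum_i(m_i-\theta)^2\Big), \tag{13}$$
with equality in case (b). Since $v=(1+\delta)s^2$,
$$\mathbb E(V-v)_+\le\frac q{\omega^2}\big[\mathcal E+\mathbb E(R-\delta N\sigma^2)_+\big]. \tag{14}$$

*Part (a).* By Lemma D.1, we can choose $K$ and then $\delta$ so that, for every $r$,
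$$z\sqrt{1+2\delta}+K\sqrt{2\delta}\le c_r+\eta/2,\qquad z_0\sqrt{1+2\delta}\le c_0+\eta/2. \tag{15}$$
Uniform integrability, the estimate $\mathcal E=o(N)$, and $|e_i|\le2\max(|X_i-\theta|,|m_i-\theta|)$ give
$$\ell:=\frac1n\sum_i\mathbb E\big[e_i^2\min(1,|e_i|/\sqrt N)\big]\to0 .$$
The first term on the right of (11) has expectation $O(s\ell)$.

Split each $Z_i$ according to whether $e_i^2>N$. The centered large parts have total $L^1$ norm at most $2N\ell$. The centered small parts form a martingale of variance at most $N^2\ell$. Hence $\mathbb E|R|=o(N)$. Equations (11) and (14) now give $\mathbb E|\hat S-A_n|=o(s)$, and the expected gaps follow from (10) and (15).

For the margin, define
$$\check S_k=\sum_{i\le k}\Big[Y_i\theta+(1-Y_i)\frac q\omega(X_i-\theta)\Big].$$
The difference $\hat S-\check S_n$ is a martingale sum of variance $q\mathcal E/\omega^2=o(s^2)$. Also
$$\bar S-\check S_n=\Big(\frac{C_n}{n-C_n}-\frac q\omega\Big)\sum_i(1-Y_i)(X_i-\theta)=o_P(1/\omega)\,O_P(\sqrt N)=o_P(s). \tag{16}$$
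Thus $A_n=\bar S+o_P(s)$, and (15) gives the margin of $L_0$.

*Part (b).* Equality in (13) gives $V/s^2\to1$ in probability. For $0<w\le1$, the probability that some check has $|e_i|>w\sqrt N$ is at most $\ell/w^3$. Therefore, uniformly over checks that are not late, each lowers $\tau^2$ by $(1-o_P(1))qD_i^2$. Consequently,
$$\tau_n^2\le\max\big(\tau_*^2,\ \tau_0^2-(1-o_P(1))V\big)\le(2\delta+o_P(1))s^2 .$$
Since $\tau_n\le\tau_0$, we also have $\mathbb E\tau_n\le(\sqrt{2\delta}+o(1))s$. Both claims follow from (10), (15) and the estimates in part (a).

*Part (c).* Here $(\omega\tau_-)^2$ has order $\sqrt N\ln N$, while $K^2=O(\sqrt N)$. Thus (12) applies for large $N$.

We have $0\le Z_i\le u^2$ and $\mathbb E(Z_i^2|\mathit{Past}_i)\le\omega u^4$. The inequality $e^x\le1+x+x^2$ for $x\le1$ then gives $\mathbb Ee^{\alpha R/u^2}\le e^{\alpha^2N}$ for $0<\alpha\le1$. Taking $\alpha=\sqrt{\ln N/N}$ and using $x_+\le e^{\alpha x}/\alpha$, we obtain
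$$\mathbb E(R-\delta N\sigma^2)_+\le\frac{u^2N}\alpha\,e^{-(\sigma/u)^2(\ln N)^{3/2}}\to0 .$$
Since $K/\tau_-\le\omega/(3u)$, Eq. (14) shows that the last term of (12) has expectation $O(\omega^{-1}\ln N)$. Its first term is $O(\omega^{-1}K^2\ln N)$.

Finally, Lemma D.1 with $\kappa=1/N$, together with $c_r\le K$, gives
$$z\tau_0\le(c_r+1/N)(1+\delta)s=c_rs+O(\omega^{-1}K\ln N).$$
The same estimate holds for $z_0$ with $c_0$. Substitution in (10) finishes the proof. ∎

For i.i.d. sources, the margin in (b) does not require knowing $\sigma$. Use the first $n_0=\lceil N^{1/4}/\omega\rceil$ trials only to compute the sample variance of their checks, replacing it by $1$ if it is zero or undefined. Run (3) on the remaining trials with this estimate in place of $\sigma^2$. The bound stays valid because the omitted terms of the target are nonnegative. The estimate is consistent and independent of the remaining trials, and the proof of (b) needs only $\tau_*^2/s^2\to\delta$ and $\tau_0^2/s^2\to1+2\delta$. The omitted trials change $\check S_n$ by $O_P(n_0)=o_P(s)$.

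## E. Optimality of the margins

The next lemma is a form of the variance-switching argument described in Ref. [12]. We include a proof.

**Lemma E.1.** *Fix $0<r\le1$ and $d>0$. For each $n$, let $(M_k)_{k\le n}$ be a martingale with $M_0=0$ and increments $\Delta_k$. Suppose that the conditional variance of $\Delta_k$ is $1/n$ when $M_{k-1}\le d$ and $r^2/n$ otherwise, and that $\sum_k\mathbb E[\Delta_k^2\min(1,|\Delta_k|)]\to0$. Then, for every $d'<d$,*
$$\liminf_n\mathbb P(M_n>d')\ge\frac2{1+r}\bar\Phi(d).$$

*Proof.* Let $H_\infty(y)$ equal $\frac2{1+r}\bar\Phi(y)$ for $y\ge0$ and $1-\frac{2r}{1+r}\Phi(y/r)$ for $y\le0$. Put $F(x,t)=H_\infty((d-x)/\sqrt t)$. Then $F_t=F_{xx}/2$ for $x\le d$, and $F_t=r^2F_{xx}/2$ for $x>d$. For fixed $\delta>0$, both derivatives are bounded and Lipschitz on $\mathbb R\times[\delta,1+\delta]$.

With $t_k=1+\delta-k/n$, Taylor's formula therefore gives
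$$\big|\mathbb E[F(M_k,t_k)-F(M_{k-1},t_{k-1})]\big|=O\big(n^{-2}+\mathbb E[\Delta_k^2\min(1,|\Delta_k|)]\big).$$
Summing shows that $\mathbb EF(M_n,\delta)\to H_\infty(d/\sqrt{1+\delta})$. Now use
$$F(x,\delta)\le\mathbf 1\{x>d'\}+H_\infty\big((d-d')/\sqrt\delta\big)$$
and let $\delta\to0$. ∎

**Theorem E.2 (Converse).** *Fix $\omega\in(0,1)$ and a law $\nu$ on $[0,\infty)$ with mean $\theta$ and variance $\sigma^2\in(0,\infty)$. Let $L^{(n)}$ be any sequence of valid bounds, possibly randomized.*

*(a) For either target, under the i.i.d. source $\nu$ and for every $x\ge0$,*
$$\limsup_n\mathbb P\big(S'_n-L^{(n)}\le xs\big)\le\Phi(x-c_1).$$
*In particular, every margin on this source is at least $c_1$.*

*(b) If the target is $S_n$, every margin on this source is at least $c_{\sqrt q}$.*

*(c) For either target, every margin that holds on all regular sources with parameters $\theta,\sigma$ is at least $c_0$.*

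Together with Theorem D.2, this establishes the table of optimal margins. If $\nu$ is discrete, all sources used in the proof are discrete, as assumed in Ref. [1].

*Proof.* (a) By App. A, the bounds are valid for $S'_n$. Define
$$B=\frac{\sum_i(1-Y_i)(X_i-\theta)}{\sigma\sqrt{n\omega}},\qquad B'=\frac{\sum_iY_i(X_i-\theta)}{\sigma\sqrt{nq}},$$
$$\mu=\frac{\omega B}{\sqrt q}+\sqrt\omega B'=\frac1s\sum_i(X_i-\theta),\qquad\zeta=\frac{L^{(n)}-\theta C_n}s+\frac{\omega B}{\sqrt q}.$$
Then $(S'_n-L^{(n)})/s=\mu-\zeta$.

Given the observed record and the verifier's randomness, $B'$ is a normalized sum of $C_n$ i.i.d. variables. By the central limit theorem, every subsequence therefore has a further subsequence on which $(B,\zeta,B')$ converges in law, with $\zeta\in[-\infty,\infty]$. In the limit, $B$ and $B'$ are standard normal, and $B'$ is independent of $(B,\zeta)$.

Let $w\ge0$ be bounded and continuous. Reweighting the law of $(X_1,\dots,X_n)$ by $w(\mu)$, while keeping the $Y_i$ independent of it, gives an allowed source. Validity implies
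$$\mathbb E[w(\mu)\mathbf 1\{\zeta>\mu\}]\le\epsilon\,\mathbb Ew(\mu). \tag{17}$$
The integrand on the left is lower semicontinuous, so (17) also holds in the limit.

In the limit, put $Q=B/\sqrt q$. The variable $Q-\mu=\sqrt qB-\sqrt\omega B'$ is standard normal and independent of $\mu$. Also $\zeta$ and $\mu$ are conditionally independent given $Q$. Thus $\zeta$ is a randomized function of an observation $Q\sim\mathcal N(\mu,1)$. Write $\mathbb P_\mu$ for its law at a given $\mu$.

Equation (17) gives $\mathbb P_\mu(\zeta>\mu)\le\epsilon$ for Lebesgue-almost every $\mu$. For $x'>x$, the Neyman–Pearson lemma for the means $\mu-x'$ and $\mu$ then gives
$$\mathbb P_\mu(\zeta>\mu-x')\le\Phi(x'-c_1)$$
for almost every $\mu$. Average over $\mu$, apply the portmanteau theorem to the closed event $\{\mu-\zeta\le x\}$, and let $x'\downarrow x$. This proves the inequality in (a).

By (16), $(S'_n-\bar S)/s$ tends to a standard normal. Margin $c$ therefore makes the probability in (a) at least $\Phi(x-c)-o(1)$, which forces $c\ge c_1$.

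(b) Suppose that the margin is $c<c_{\sqrt q}$. Choose $c<d'<d<c_{\sqrt q}$ with $d>0$, and let $M_k=(\check S_k-S_k)/s$.

Consider the following source, whose $X_i$ are i.i.d. with law $\nu$. If $M_{i-1}\le d$, it draws $X_i$ before the trial and includes it in $\mathit{Past}_i$, so that $\Theta_i=X_i$. Otherwise it draws $X_i$ during the trial, so that $\Theta_i=\theta$. The increments are
$$\Delta_i=\frac1s\Big[(1-Y_i)\frac q\omega(X_i-\theta)-Y_i(\Theta_i-\theta)\Big].$$
Given $(X_j,Y_j)_{j<i}$, they are centered, with variance $1/n$ in the first case and $q/n$ in the second. The remaining hypothesis of Lemma E.1 holds by dominated convergence.

The observed record has exactly the same law as for the i.i.d. source. The margin and (16) therefore give $L^{(n)}\ge\check S_n-d's$ with probability tending to one. By Lemma E.1,
$$\liminf_n\mathbb P\big(L^{(n)}>S_n\big)\ge\liminf_n\mathbb P(M_n>d')\ge\frac{2\bar\Phi(d)}{1+\sqrt q}>\epsilon .$$
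This contradicts validity.

(c) Again the bounds are valid for $S'_n$. Suppose that the margin is $c<c_0$. Choose $r\in(0,1]$ and $c<d'<d<c_r$ with $d>0$, and let $M_k=(\check S_k-S'_k)/s$.

Draw i.i.d. variables $\tilde X_i$ with law $\nu$. Set $X_i=\tilde X_i$ if $M_{i-1}\le d$, and $X_i=\theta+r(\tilde X_i-\theta)$ otherwise. This source is nonnegative and regular, so the margin applies to it. The martingale $M$ satisfies the hypotheses of Lemma E.1. As in (b), the error probability has lower limit at least $2\bar\Phi(d)/(1+r)>\epsilon$, a contradiction. ∎

## F. Calculations for the application example

After an affine rescaling, the CHSH variable of Ref. [1] is Bernoulli with mean $\theta=(4+2.7)/8=0.8375$. We use the known mean as the prediction, so $m_i=\theta$, and we take $u=0.8375$ and $r=\sqrt{0.9}$. Then
$$\mathbb EV=s^2=1.22484375\,n,\qquad\mathrm{Var}(V)\le\frac{q^2N}{\omega^4}\,\mathbb E(X-\theta)^4\le65.3\,n .$$
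For $v>s^2$, the inequality $(x-w)_+\le x^2/(4w)$ gives
$$\mathbb E(V-v)_+\le\frac{\mathrm{Var}(V)}{4(v-s^2)} .$$

The parameters below satisfy the hypothesis of (12). The last three columns are upper bounds, obtained from the definition of $H$ and from (12).

| $n$ | $s$ | $K$ | $\tau_0$ | $\tau_*$ | $z$ | $z_0$ | $\mathbb E(\hat S-A_n)$ |
|---|---|---|---|---|---|---|---|
| $10^5$ | 349.98 | 2.5 | 372 | 100 | 2.370 | 2.635 | 79 |
| $10^6$ | 1106.7 | 3 | 1135 | 200 | 2.342 | 2.585 | 147 |
| $10^7$ | 3499.8 | 3 | 3540 | 400 | 2.342 | 2.585 | 180 |

Substituting these values in (10) and dividing by $s$ gives the table in the main text.
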